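# The Sharp Complexity of Nesterov's Method with Adaptive Step Sizes and Prescribed Momentum on Quadratics

Claude

*Autonomous unpublished manuscript*

## Abstract

The A²GD method of Xu and Chen adapts two parameters, and their experiments suggest that adapting the step size alone is not enough. This work determines what the step size alone can achieve. Consider Nesterov's method with a prescribed momentum $\beta_k=1-O(1/k)$ in $[0,1]$ and arbitrary positive step sizes. On quadratics of unrestricted dimension with condition number $\kappa$, its best complexity for accuracy $\varepsilon\le\kappa^{-C}$ is $\Theta(\kappa^{p_*}\log(1/\varepsilon))$, where $p_*=0.7125\ldots$ solves $\pi\cot(\pi p)+\mathrm B(p,\frac12)=0$. The lower bound holds even if the steps are chosen with full knowledge of the problem, and an explicit schedule attains it. For the scheme underlying A²GD, run without restarts, with Lipschitz estimates $L_k\ge\mu$ and a frozen convexity estimate $\hat\mu\le\mu$, we prove the lower bound $\Omega(\min\{\kappa^{2/3},\sqrt{L/\hat\mu}\}\log(1/\varepsilon))$ in the same range of accuracy.

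## 1 Introduction

We consider the problem $\min_{x\in\mathbb R^d}f(x)$ for an $L$-smooth, $\mu$-strongly convex function with $\kappa=L/\mu\ge2$. Nesterov's accelerated gradient method (NAG) is

$$y_k=x_k+\beta_k(x_k-x_{k-1}),\qquad x_{k+1}=y_k-s_k\nabla f(y_k),\tag{1}$$

where $s_k>0$, $\beta_k\in[0,1]$ and $\beta_0=0$. It has two parameters that one may adapt:

- **Step size.** The step $s_k$ usually follows an estimate of $L$.
- **Momentum.** The best $\beta_k$ depends on $\mu$. Without an estimate of $\mu$, one prescribes a schedule such as $\beta_k=k/(k+3)$.

Xu and Chen (2026, Appendix D) call the number of adapted parameters the *adaptive degree of freedom* (ADoF). Their method A²GD has ADoF 2, and they state a complexity of order $\sqrt\kappa\log(1/\varepsilon)$ for it. They observe numerically that an ADoF-1 method gains little over plain NAG. We ask whether a better step size rule could make the second parameter unnecessary. Earlier work falls into three groups.

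**Prescribed momentum.** The method of Nesterov (1983) and smooth FISTA with backtracking (Beck and Teboulle, 2009) have the form (1) with $\beta_k=1-O(1/k)$. So do the iterates of AcceleGrad (Levy et al., 2018) while its projection is inactive. O'Donoghue and Candès (2015) explain the resulting oscillations on quadratics. With a constant step, convergence is still linear, with guaranteed factor $1-c/\kappa$ (Li et al., 2024). Zhang and Yan (2026) improve the constant and prove linear convergence for several adaptive variants.

**Long steps.** Without momentum, Chebyshev steps attain the exponent $1/2$ of $\kappa$ on quadratics (Young, 1953). On general strongly convex functions, the best exponent for predetermined steps is the silver exponent $0.786\ldots$ (Altschuler and Parrilo, 2025; Jeong and Hong, 2026). Adaptive steps improve on it (Divilkovskiy, 2026). Goujaud et al. (2022) combine cyclical steps with a tuned heavy-ball momentum.

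**Lower bounds.** All first-order methods need $\Omega(\sqrt\kappa\log(1/\varepsilon))$ iterations in high dimension (Nemirovski and Yudin, 1983). Ma and Zhang (2026) treat predetermined heavy-ball schedules on convex functions. To our knowledge, no exponent larger than $1/2$ was known as a lower bound for (1) with unrestricted steps.

### Contribution

Let $\mathrm B$ be the beta function. The function

$$\Lambda(p)=\pi\cot(\pi p)+\mathrm B(p,\tfrac12)$$

is strictly decreasing on $(0,1)$, and $\Lambda(1/2)>0>\Lambda(3/4)$. Its zero is $p_*=0.7125\ldots$.

- We prove that for $\beta_k=1-O(1/k)$, every choice of positive steps needs $\Omega(\kappa^{p_*}\log(1/\varepsilon))$ iterations on an explicit quadratic of large dimension, if $\varepsilon\le\kappa^{-C}$. Thus no line search can replace the second parameter (Theorem 3.4, Corollary 3.5).
- We give a schedule that attains this bound on all quadratics, for every momentum sequence in $[0,1]$. A variant that does not use $\mu$ attains every exponent in $(p_*,1)$ (Theorem 2.2).
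- We bound what any choice of $L_k\ge\mu$ can gain in the scheme of A²GD without restarts. With a frozen estimate $\hat\mu\in[L\kappa^{-4/3},\mu]$, the order $\sqrt{\hat\mu/L}$ of its linear rate cannot be improved (Theorem 4.1).

**Limitations and Extensions.** The lower bounds use quadratics, so they also apply to the full class of smooth strongly convex functions. The upper bound is proved only for quadratics, in exact arithmetic, with the number of iterations fixed in advance. All results concern the last iterate. We do not claim that the exponent $2/3$ in Theorem 4.1 is sharp, and we report no experiments.

**Background on residual polynomials.** The letters $c,C$ denote positive constants, which are absolute unless stated otherwise. On a quadratic, $x_N-x^*=P_N(\nabla^2f)(x_0-x^*)$, where $P_N$ has degree at most $N$ and is determined by the parameters used. Put $\|P\|=\max_{[\mu,L]}|P|$. For $\deg P\le N$, the extremal property of Chebyshev polynomials gives

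$$|P(\lambda)|\le\|P\|(8\lambda/L)^N\quad(\lambda\ge L),\qquad |P(-\mu)|\le\|P\|e^{4N/\sqrt\kappa}.\tag{2}$$

Our hard instance is $f_d(x)=\frac12\sum_i\lambda_ix_i^2$, where the $\lambda_i$ are the $d$ Gauss–Legendre nodes of $[\mu,L]$. The coordinates of the initial point are the square roots of the quadrature weights. For $N<d$ the quadrature is exact on $P_N^2$. Expansion in Legendre polynomials and the Cauchy–Schwarz inequality then give

$$\|x_N-x^*\|\ge\frac{\|P_N\|}{N+1}\,\|x_0-x^*\|.\tag{3}$$

This holds however the parameters were selected.

## 2 Acceleration by Increasing Step Sizes

We begin with the upper bound, which explains the exponent. On an eigenvector with eigenvalue $\lambda$, iteration $k$ multiplies $(x_k-x^*,\,x_k-x_{k-1})^\top$ by $T_kB_k$, where

$$T_k=\begin{pmatrix}a_k&a_k\\a_k-1&a_k\end{pmatrix},\qquad B_k=\begin{pmatrix}1&0\\0&\beta_k\end{pmatrix},\qquad a_k=1-s_k\lambda.\tag{4}$$

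For $q>0$, $q\ne1$, define

$$g(q)=\tfrac12\log|1-q|+\operatorname{arccosh}\sqrt{\max\{q,1\}},\qquad Z(q)=\sqrt{q/|1-q|}.$$

**Lemma 2.1.** *If the steps are nondecreasing, $\lambda>0$, and $q_k=s_k\lambda\neq1$ for all $k$, then*

$$|P_N(\lambda)|\le\max\{1,\max_kZ(q_k)\}\,\exp\sum_{k<N}g(q_k).$$

*Proof.* Divide the second coordinate by $Z(q_k)$. Then $T_k$ is a multiple of a rotation if $q_k<1$, and is symmetric if $q_k>1$. In both cases its norm is $e^{g(q_k)}$, while $B_k$ has norm one. Passing to the next coordinates costs a factor $\max\{1,Z(q_k)/Z(q_{k+1})\}$. The sequence $Z(q_k)$ is unimodal and exceeds one on its decreasing part, so these factors telescope to the stated bound. ∎

We balance the sum over all eigenvalues, as is done with the logarithmic potential for gradient descent (Altschuler and Parrilo, 2024). The arccosh term is the extra price of a long step under momentum. For $0<p<1$, the standard integral $\int_0^\infty\log|1-q|\,q^{-p-1}dq=\frac\pi p\cot\pi p$ and an integration by parts give

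$$\int_0^\infty g(q)\,q^{-p-1}\,dq=\frac{\Lambda(p)}{2p}.\tag{5}$$

This suggests steps with a power-law tail of index $p\ge p_*$:

$$s_k=\frac1{2L}\max\Big\{1,\Big(\frac{(1-p)N}{m+N-k}\Big)^{1/p}\Big\},\qquad0\le k<N.\tag{6}$$

**Theorem 2.2.** *Run (1) with the steps (6) and any $\beta_k\in[0,1]$.*

1. *If $p=p_*$ and $m=(1-p)N(4\kappa)^{-p}\ge2$, then $\|P_N\|\le C\exp(-cN\kappa^{-p_*})$.*
2. *If $p_*<p<1$ and $m=0$, then $|P_N(\lambda)|\le C\exp(-cN(\lambda/L)^p)$ on $[0,L]$, with constants depending on $p$.*

*Proof.* Put $x=\lambda/(2L)\le1/2$, $n=(1-p)Nx^p$ and $G(\xi)=g(\max\{x,(n/\xi)^{1/p}\})$. By continuity we may assume that $\lambda>0$ and that no $q_k$ equals one. In both cases $m<n<N$. The sum in Lemma 2.1 samples $G$ at $m+1,\dots,m+N$. The function $G$ decreases on $(0,n)$, and is nondecreasing and negative on $(n,\infty)$.

At most two sample points lie within distance one of $n$, and one of them maximizes $Z$. At these points $q\le4$, so $e^g$ and $Ze^g$ are bounded. Bound every other sample by the integral of $G$ over the adjacent unit interval on the side away from $n$. These intervals cover $[m,m+N+1]$, except for part of $[n-2,n+2]$. On that part we use $G(\xi)\ge\min\{g(1/2),\frac12\log|1-n/\xi|\}$. Hence

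$$|P_N(\lambda)|\le C(n+2)^2\exp\int_m^NG(\xi)\,d\xi.$$

Let $U=(n/m)^{1/p}$. It equals $2\lambda/\mu\ge2$ in case 1 and $\infty$ in case 2. Then

$$\int_m^NG=pNg(x)+pn\int_x^Ug(q)q^{-p-1}dq.$$

Since $|g(q)|/q$ increases on $(0,1)$, we have $pn\int_0^x|g|q^{-p-1}dq\le pN|g(x)|$. In case 1 we also have $pn\int_U^\infty gq^{-p-1}dq\ge mg(U)\ge m\log U$. By (5),

$$\int_m^NG\le\tfrac12n\Lambda(p)-m\log U,$$

where the last term is absent in case 2. Case 2 follows from $\Lambda(p)<0$. In case 1 we obtain $|P_N(\lambda)|\le C(mU+2)^2U^{-m}\le Cm^22^{-m}$. ∎

## 3 Lower Bound for Arbitrary Step Sizes

The matrices (4) do not commute, so another ordering of the steps might cancel the price of the long ones. To exclude this, we pass to negative $\lambda$, where all matrix entries are nonnegative. Write $\lambda=-\zeta^2$. For $t>0$ define

$$\mathcal DF(t)=F(t)-tF'(t),\qquad dW_t(\omega)=\frac{2t^3\,d\omega}{\pi(\omega^2+t^2)^2},\qquad G_w(t)=\log\Big|\frac{t+w}{t-w}\Big|.$$

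Each $W_t$ is a probability measure on $\mathbb R$.

**Lemma 3.1.** *For a polynomial $R$ with $R(t)\ne0$,*

$$\int\log|R(i\omega)|\,dW_t=\mathcal D\log|R|(t)+\sum_w\mathcal DG_w(t),$$

*where $w$ runs over the zeros of $R$ with $\operatorname{Re}w>0$. If also $\operatorname{Re}(w^2)\le0$, then $\mathcal DG_w(t)\ge0$.*

*Proof.* The identity is $\mathcal D$ applied to the Poisson–Jensen formula for the right half-plane. Put $\xi=2t\operatorname{Re}w/(|w|^2+t^2)$ and $\eta=(|w|^2-t^2)/(|w|^2+t^2)$. Then $G_w=\operatorname{artanh}\xi$ and $tG_w'=\xi\eta/(1-\xi^2)$. If $\operatorname{Re}(w^2)\le0$, then $\xi^2\le(1-\eta^2)/2\le1-\eta$. Thus $tG_w'\le\xi\le G_w$. ∎

A step size rule is free to be unstable on $(0,\mu)$, where the problem has no eigenvalues. We therefore use the truncated average

$$\mathcal I(t)=\int_{|\omega|\ge\sqrt\mu}\log|P_N(\omega^2)|\,dW_t.$$

**Lemma 3.2.** *Let $1/2<p<1$, $K\ge1$, $t_0=K\sqrt\mu$ and $\Gamma\ge0$. Let $\chi(r)\le C_0r^{-2p-1}$ be a probability density on $[1,\infty)$. If $\int\mathcal I(t_0r)\chi(r)\,dr\ge-\Gamma$, then*

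$$\log\|P_N\|\ge-C(N\kappa^{-p}+\Gamma),$$

*where $C$ depends on $p,K,C_0$.*

*Proof.* We may assume $\|P_N\|\le1$. By (2), for $t\ge\sqrt\mu$,

$$\mathcal I(t)\le c\log\|P_N\|+N\int_{\omega^2>L}\log(8\omega^2/L)\,dW_t.$$

The mixture $\int W_{t_0r}\chi(r)dr$ has density at most $Ct_0^{2p}|\omega|^{-2p-1}$. The last term therefore averages to at most $CN(t_0^2/L)^p$. ∎

We measure the total friction of the momentum sequence by

$$\Gamma_N=\sum_{k<N}\gamma_k,\qquad\gamma_k=\begin{cases}\beta_k^{-2}-1,&\beta_k>0,\\ \log(N+1),&\beta_k=0.\end{cases}$$

Since $\beta_0=0$, we have $\Gamma_N\ge\log(N+1)$. For $z>0$ put

$$\tau=\sqrt{z/(1+z)},\qquad\varphi(z)=-\log(1-\tau)-\tau-\tau^2,\qquad\psi(z)=\log(1+z^{3/4}).$$

The main estimate bounds $\mathcal I$ by a sum that does not depend on the order of the steps. It is proved in Appendices A and B.

**Proposition 3.3.** *There is an absolute $K_0$ such that, for all $s_k>0$, $\beta_k\in[0,1]$ and $t\ge K_0\sqrt\mu$,*

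$$\mathcal I(t)\ge\sum_{k<N}\Big[\varphi(s_kt^2)-C(\mu/t^2)^{1/48}\psi(s_kt^2)\Big]-C\Gamma_N.$$

**Theorem 3.4.** *Run (1) on $f_d$ with any $s_k>0$ and $\beta_k\in[0,1]$. For $1\le N<d$,*

$$\|x_N-x^*\|\ge\exp\big(-C(N\kappa^{-p_*}+\Gamma_N)\big)\,\|x_0-x^*\|.$$

*Proof.* We have $d\varphi/d\tau=\tau(2\tau-1)/(1-\tau)$, so $\varphi$ is first negative and then positive. Also $\varphi\sim-z/2$ at zero and $\varphi\sim\log z$ at infinity. For $1/2<p<1$, integrate by parts, substitute $r=\tau^2$, and use the reflection formula:

$$\int_0^\infty\varphi(z)z^{-p-1}dz=\frac1{2p}\int_0^1\frac{2r+\sqrt r-1}{r^{p}(1-r)^{1-p}}\,dr=\frac{1-2p}{2p\cos\pi p}\,\Lambda(p).$$

Take $p=p_*$, so that this integral vanishes. Then $F(r)=\int_r^\infty\varphi(z)z^{-p-1}dz$ is positive for all $r>0$, and $F(r)\ge cr^{-p}\log(2+r)$ for $r\ge1$.

Fix $0<\nu\le1/48$ with $p+\nu<3/4$. For $\sigma>0$ put

$$I(\sigma)=\int_\sigma^\infty\varphi(z)\big(1-(\sigma/z)^\nu\big)\frac{dz}{z^{p+1}}=\nu\sigma^\nu\int_\sigma^\infty F(r)\frac{dr}{r^{\nu+1}},$$

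$$J(\sigma)=\int_\sigma^\infty\psi(z)(\sigma/z)^\nu\frac{dz}{z^{p+1}}.$$

For $\sigma\le1$ we have $I\ge c\sigma^\nu$ and $J\le C\sigma^\nu$. For $\sigma\ge1$ the same bounds hold with $\sigma^{-p}\log(2+\sigma)$ in place of $\sigma^\nu$. Hence $J\le CI$.

Average Proposition 3.3 over $t=t_0r$, where $t_0=K\sqrt\mu$, with density $\chi(r)$ proportional to $r^{-2p-1}(1-r^{-2\nu})$. Up to a common positive factor, step $k$ contributes at least

$$\sigma^p\big(I(\sigma)-CK^{-2\nu}J(\sigma)\big),\qquad\sigma=s_kt_0^2.$$

This is nonnegative once $K$ is a large absolute constant. Lemma 3.2 and (3) finish the proof. ∎

For a given momentum sequence, let $N(\varepsilon)$ be the least $N$ with the following property. For every quadratic with spectrum in $[\mu,L]$, in every dimension and from every initial point, some positive steps give $\|x_N-x^*\|\le\varepsilon\|x_0-x^*\|$.

**Corollary 3.5.** *For $\varepsilon\le\kappa^{-C}$ the following hold.*

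1. *If $\beta_k=1-O(1/k)$ is a fixed sequence in $[0,1]$, then $N(\varepsilon)=\Theta(\kappa^{p_*}\log(1/\varepsilon))$. Here all constants, including $C$, may depend on the sequence.*
2. *If $\beta_k=\beta$ for $k\ge1$, with $\max\{1/2,1-\kappa^{-1/2}\}\le\beta\le1$, then $N(\varepsilon)=\Theta(\min\{\kappa^{p_*},(1-\beta)^{-1}\}\log(1/\varepsilon))$.*

*Proof.* Let $T\le\kappa$ be the stated coefficient of $\log(1/\varepsilon)$. Theorem 3.4 gives $\log(1/\varepsilon)\le C_1(N/T+\log(N+1))$ for $N=N(\varepsilon)$, with $C_1\ge1$. If $N\le T\log(1/\varepsilon)/(2C_1)$, then $\log(1/\varepsilon)\le2C_1\log(1+\kappa\log(1/\varepsilon))$. This is false for $\varepsilon\le\kappa^{-C}$ with $C$ large.

The upper bound with $\kappa^{p_*}$ is Theorem 2.2. In case 2, the constant step $1/L$ gives conjugate characteristic roots of modulus at most $\sqrt\beta$. Thus $\|P_N\|\le(2N+1)\beta^{N/2}$, which gives the other upper bound. ∎

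**Remark 3.1.** Theorem 3.4 also allows adaptive momentum and restarts. For large $\kappa$, any run of (1) that solves $f_d$ in $N=O(\sqrt\kappa\log(1/\varepsilon))$ iterations, with $N<d$, must accumulate friction $\Gamma_N\ge c\log(1/\varepsilon)$.

## 4 Lower Bound for the Scheme of A²GD

A²GD uses the following discretization of the Hessian-driven flow of Chen and Luo (2019), with $\alpha_k=\sqrt{\mu_k/L_k}$:

$$\begin{aligned}x_{k+1}-x_k&=\alpha_k(y_k-x_{k+1})-L_k^{-1}\nabla f(x_k),\\ y_{k+1}-y_k&=\alpha_k(x_{k+1}-y_{k+1})-\alpha_k\mu_k^{-1}\nabla f(x_{k+1}).\end{aligned}\tag{7}$$

Here a change of $L_k$ also changes the momentum, so Theorem 3.4 does not apply. The hypotheses below hold for the accepted steps of Algorithm 1 of Xu and Chen when $y_0=x_0$, $L_0\ge\mu$, and $\mu_0$ is at least its initial floor. Their optional restart and monotonicity heuristics are excluded.

**Theorem 4.1.** *Run (7) on $f_d$ with $y_0=x_0$, any $L_k\ge\mu$, and any positive nonincreasing $\mu_k$. For $1\le N<d$,*

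$$\log\frac{\|x_0-x^*\|}{\|x_N-x^*\|}\le C\Big(N\kappa^{-2/3}+\sum_{k<N}\alpha_k+\log\frac{\mu_0}{\mu_{N-1}}+\log(N+1)\Big).$$

*If $\mu_k\equiv\hat\mu\le\mu$, then $\sum\alpha_k$ may be replaced by $N\sqrt{\hat\mu/L}$.*

*Proof.* Put $\theta=\zeta/\sqrt{L_k}$ and $\eta=1/(1+\alpha_k)$. For $\lambda=-\zeta^2$, iteration $k$ multiplies $(\zeta x_k,\sqrt{\mu_k}(y_k-x_k))^\top$ by

$$\begin{pmatrix}1&0\\0&\sqrt{\mu_{k+1}/\mu_k}\end{pmatrix}\begin{pmatrix}1+\eta\theta^2&\eta\theta\\ \eta^2\theta(1+\theta^2)&\eta^2(1+\theta^2)\end{pmatrix}.\tag{8}$$

Let $t_0=\sqrt\mu$, $\theta_k=\sqrt{\mu/L_k}\le1$, $F(t)=\log P_N(-t^2)$ and $\Gamma=1+\sum\alpha_k+\log(\mu_0/\mu_{N-1})$.

For $\theta>0$, the column sums of (8) are at most $e^{\ell(\theta)}$, where $\ell(\theta)=\log(1+\theta)+\log(1+\theta^2)$. The second matrix dominates $\eta^2\left(\begin{smallmatrix}1+\theta^2&\theta\\ \theta&1+\theta^2\end{smallmatrix}\right)$ entrywise. These symmetric matrices commute, and $1+\theta+\theta^2\ge e^\theta$ on $[0,1]$. Therefore

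$$F(t_0r)\le\sum\ell(\theta_kr),\qquad F(t_0)\ge\sum\theta_k-2\Gamma.\tag{9}$$

An integration by parts gives

$$\mathcal LF:=\int_1^\infty(\mathcal DF)(t_0r)\,r^{-7/3}dr=F(t_0)-\frac13\int_1^\infty F(t_0r)\,r^{-7/3}dr.$$

We have $\ell(\xi)\ge\xi$ on $[0,1]$, and

$$\int_0^\infty(\ell(\xi)-\xi)\,\xi^{-7/3}d\xi=\frac{3\pi}4\Big(\frac1{\sin(4\pi/3)}+\frac1{\sin(2\pi/3)}\Big)=0.$$

Hence, for $\theta\le1$,

$$\frac13\int_1^\infty\ell(\theta r)r^{-7/3}dr=\theta+\frac{\theta^{4/3}}3\int_\theta^\infty(\ell(\xi)-\xi)\xi^{-7/3}d\xi\le\theta.\tag{10}$$

By (9), $\mathcal LF\ge-2\Gamma$.

Next we show that $\mathcal LG_w\ge0$ whenever $\operatorname{Re}w>0$. Scale so that $t_0=1$. We have $G_1(\xi)\ge2\xi$ on $(0,1)$, and

$$\int_0^\infty(G_1(\xi)-2\xi)\xi^{-7/3}d\xi=\frac{3\pi}4\tan\frac{2\pi}3<0.$$

For real $w>1$, the computation (10) therefore gives $\frac13\int_1^\infty G_w(r)r^{-7/3}dr\le2/w\le G_w(1)$. As a function of $w$, $\mathcal LG_w$ is harmonic in the right half-plane off $[1,\infty)$. It is continuous up to this ray, with value $+\infty$ at $1$. It tends to zero on the imaginary axis and at infinity. The minimum principle proves the claim.

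For $\eta=1$ and $\theta=i\vartheta$ with $|\vartheta|\le1$, the second matrix in (8) has norm $\sqrt{1-\vartheta^2+\vartheta^6/4}+|\vartheta|^3/2\le1$. For general $\eta$, its norm is at most $1+C\alpha_k$. Thus $\log|P_N|\le C\Gamma$ on $[0,\mu]$. With Lemma 3.1, this gives $\int_1^\infty\mathcal I(t_0r)r^{-7/3}dr\ge-C\Gamma$. Lemma 3.2 with $p=2/3$ and (3) prove the first assertion.

For the second, we may assume $\|P_N\|\le1$. If $\hat\mu\le\mu/9$, then $\alpha_k=\theta_k\sqrt{\hat\mu/\mu}\le\theta_k/3$. By (2) and (9), $\frac13\sum\theta_k\le4N/\sqrt\kappa+2$, so $\sum\alpha_k\le12N\sqrt{\hat\mu/L}+2$. If $\hat\mu>\mu/9$, the assertion follows from (2), (3) and $P_N(-\mu)\ge1$. ∎

**Remark 4.1.** As in Corollary 3.5, a frozen estimate $\hat\mu\le\mu$ forces $\Omega(\min\{\kappa^{2/3},\sqrt{L/\hat\mu}\}\log(1/\varepsilon))$ iterations for $\varepsilon\le\kappa^{-C}$. With $L_k=L$, the Lyapunov analysis of Xu and Chen gives the factor $(1+\sqrt{\hat\mu/L})^{-1}$. So for $\hat\mu\ge L\kappa^{-4/3}$, no rule for $L_k\ge\mu$ improves the order of that rate.

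## References

- J. M. Altschuler and P. A. Parrilo. Acceleration by random stepsizes: Hedging, equalization, and the arcsine stepsize schedule. arXiv:2412.05790, 2024.
- J. M. Altschuler and P. A. Parrilo. Acceleration by stepsize hedging: Multi-step descent and the silver stepsize schedule. *J. ACM*, 72(2), 2025.
- A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.*, 2(1), 2009.
- L. Chen and H. Luo. First order optimization methods based on Hessian-driven Nesterov accelerated gradient flow. arXiv:1912.09276, 2019.
- M. Divilkovskiy. Adaptive gradient descent breaks the silver rate. arXiv:2612.38130, 2026.
- B. Goujaud, D. Scieur, A. Dieuleveut, A. Taylor and F. Pedregosa. Super-acceleration with cyclical step-sizes. *AISTATS*, 2022.
- Y. Jeong and Y. Hong. Silver rate is sharp for gradient descent. arXiv:2611.30100, 2026.
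- R. Killip and B. Simon. Sum rules for Jacobi matrices and their applications to spectral theory. *Ann. of Math.*, 158, 2003.
- S. Kotani. Ljapunov indices determine absolutely continuous spectra of stationary random one-dimensional Schrödinger operators. In *Stochastic Analysis*, North-Holland, 1984.
- K. Y. Levy, A. Yurtsever and V. Cevher. Online adaptive methods, universality and acceleration. *NeurIPS*, 2018.
- B. Li, B. Shi and Y.-X. Yuan. Linear convergence of forward-backward accelerated algorithms without knowledge of the modulus of strong convexity. *SIAM J. Optim.*, 34(2), 2024.
- J. Ma and J. Zhang. A lower bound for the heavy-ball method on smooth convex functions. arXiv:2609.08656, 2026.
- A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- Y. Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. *Dokl. Akad. Nauk*, 269(3), 1983.
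- B. O'Donoghue and E. Candès. Adaptive restart for accelerated gradient schemes. *Found. Comput. Math.*, 15(3), 2015.
- Z. Xu and L. Chen. Adaptive accelerated gradient descent methods for convex optimization. arXiv:2601.19013, 2026.
- D. Young. On Richardson's method for solving linear systems with positive definite matrices. *J. Math. Phys.*, 32, 1953.
- W. Zhang and M. Yan. Linear convergence of adaptive accelerated gradient methods: A unified framework. arXiv:2611.27366, 2026.

## Appendix A: Identities for Products of Steps

We write an average of logarithmic growth as a sum of local terms. This idea comes from the spectral theory of Schrödinger and Jacobi operators (Kotani, 1984; Killip and Simon, 2003). We use no theorem from that theory.

When $\beta_k=0$ the method restarts and $P_N$ factors. It suffices to prove Proposition 3.3 for each factor, so assume $\beta_k>0$ for $k\ge1$. Then

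$$P_N(-\zeta^2)=M_{11}(\zeta),\qquad M=T_{N-1}B_{N-1}\cdots T_1B_1T_0,\qquad a_k=1+s_k\zeta^2.$$

Call the factors $T_k$ *steps* and the factors $B_k$ *dampers*. A *site* is a position before, between or after the factors, in order of time.

Fix $\zeta=t$. For a step of size $s$, write $z=st^2$, $a=1+z$, $\tau^2=z/a$, and $u^+=(u+\tau^2)/(1+u)$. Then

$$T(1,u)^\top=a(1+u)(1,u^+)^\top,\qquad(v,1)T=a(1+v)(v^+,1).$$

Propagate the column $(1,1)^\top$ forward from the first site, and the row $(1,1)$ backward from the last. At each site they are multiples of $(1,u)^\top$ and $(v,1)$, with $u,v>0$. Put $\rho=(v-u)/(v+u)$.

Crossing a damper forward multiplies both $u$ and $v$ by $\beta$. We have $u\le1$ at all sites, and $v\le1$ before each step and at the last site.

For a given step, let $u$ be the value before it and $v$ the value after it. Define

$$o=\tfrac12\log(1+\tau^2/u)+\tfrac12\log(1+\tau^2/v),\qquad D(u,v)=(1+u)(1+v)-(1-\tau^2).$$

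Let $\Delta=(u^+)^2-u^2+(v^+)^2-v^2$, which is the increment of $u^2-v^2$ across the step. The *excess* of the step is

$$e=o-\frac{2\tau^2(1-\tau^2)}{D(u,v)}-\frac\Delta8-\big(\log(1+\tau)-\tau+\tau^2\big).$$

**Lemma A.1.** *We have $e\ge0$.*

*Proof.* Put

$$H(u)=\log(1+\tau^2/u)-\frac{(u^+)^2-u^2}4-\frac{2\tau^2(1-\tau^2)}{D(u,u)}.$$

Then $H(\tau)=\log(1+\tau)-\tau+\tau^2$. Also

$$D(u,v)^2-D(u,u)D(v,v)=(1-\tau^2)(u-v)^2\ge0.$$

Thus $2/D(u,v)\le1/D(u,u)+1/D(v,v)$, and $e\ge\frac12(H(u)+H(v))-H(\tau)$.

It remains to show that $\tau$ minimizes $H$. Put $S=u+u^+$ and $h=u^+-u=(\tau^2-u^2)/(1+u)$. Using $D(u,u)=(1+u)S$ and $\tau^2=uu^++h$, we obtain

$$\begin{aligned}(1+u)H'(u)&=-\frac{\tau^2}{uu^+}-\frac h2+\frac{S^2+h^2}4+\frac{4\tau^2(1-\tau^2)}{S^2}\\&=-h\left[\frac{3-h}2+\frac{\tau^2}{S^2}\Big(4-h+\frac h{uu^+}\Big)\right].\end{aligned}$$

Since $-uu^+\le h<1$, the bracket is positive. So $H'(u)$ has the sign of $u-\tau$. ∎

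A *piece* $J$ is a block of consecutive factors, with product $M_J$. The subscripts $0$ and $1$ will denote its first and last sites. Keep $u,v$ fixed at their values for $\zeta=t$, and define

$$A_J(\zeta)=\frac{(v_1\zeta/t,\ 1)\,M_J(\zeta)\,(1,\ u_0\zeta/t)^\top}{2\sqrt{u_0v_1}\;\zeta/t}.$$

This is a polynomial, because $(M_J)_{21}(0)=0$. Write $A$ for the polynomial of the whole product. Put $b(\rho)=\frac12(\rho-\log(1+\rho))\ge0$. Sums below run over the steps or the dampers of $J$.

**Lemma A.2.** *We have the identities*

$$\log A_J(t)=\sum(\log a+o)+\tfrac12\sum\log\beta-\tfrac12\log(1+\rho_0)-\tfrac12\log(1-\rho_1),\tag{11}$$

$$\mathcal D\log A_J(t)=\sum\big(\varphi(z)+e+\Delta/8\big)+\tfrac12\sum\log\beta+b(\rho_0)+b(-\rho_1).\tag{12}$$

*Proof.* Forward and backward propagation give

$$2\sqrt{u_0v_1}A_J(t)=(u_1+v_1)\prod a(1+u)=(u_0+v_0)\prod a(1+v)\prod\beta.$$

We have $1+\tau^2/u=(1+u)u^+/u$, and dampers preserve $u/v$. Hence $\prod(1+u)(1+v)=\exp(2\sum o)\,u_0v_1/(u_1v_0)$. Multiplying the two expressions gives (11).

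Now compute $tA_J'/A_J$ by the product rule. A step contributes $2\tau^2+2\tau^2(1-\tau^2)/D(u,v)$. The end vectors and the denominator contribute

$$\frac{u_0}{u_0+v_0}+\frac{v_1}{u_1+v_1}-1=\frac{\rho_1-\rho_0}2.$$

Subtract these from (11), and use $\varphi=\log a+\log(1+\tau)-\tau-\tau^2$. ∎

**Lemma A.3.** *We have $\int\log|P_N(\omega^2)|\,dW_t\ge\mathcal D\log A(t)-C\log(N+1)$.*

*Proof.* If $\operatorname{Re}\lambda\le0$, then $|a_k|\ge1$. By induction,

$$|P_{k+1}|\ge(1+\beta_k)|P_k|-\beta_k|P_{k-1}|\ge|P_k|\ge1.$$

So every zero $w$ of $M_{11}$ has $\operatorname{Re}(w^2)<0$. By Lemma 3.1, the integral is at least $\mathcal D\log M_{11}(t)$.

Let $V=(1,1)M(1,1)^\top$. The previous proof shows that $|\mathcal D\log V-\mathcal D\log A|\le1+\log2$. Now regard the backward value $v_0$ at the first site as a function of $t$. Then

$$V=M_{11}(1+\tilde u)(1+1/v_0),\qquad\tilde u=M_{21}/M_{11}\le1.$$

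By induction along the recursions, $\tilde u$ and $v_0$ are nondecreasing in $t$, while $v_0/t^2$ is nonincreasing. Also $1/v^+\le1+1/v$, so $1/v_0\le N+1$. Therefore $\mathcal D\log(1+\tilde u)\le\log2$ and $\mathcal D\log(1+1/v_0)\le\log(N+2)+2$. ∎

## Appendix B: Removing the Low Frequencies

Lemmas A.1–A.3 bound the average over all $\omega$. We now show that the excess pays for any growth on the *low band* $|\omega|<\sqrt\mu$, up to the errors in Proposition 3.3. Throughout, $t\ge\sqrt\mu$, and $\Gamma_J=\sum(\beta^{-2}-1)$ is summed over the dampers of $J$.

Put $E(c)=\operatorname{diag}(\sqrt c,1/\sqrt c)$ and

$$\widehat M_J(\omega)=E(v_1|\omega|/t)\,M_J(i\omega)\,E(u_0|\omega|/t)^{-1}.$$

This matrix is real, and expanding the definition of $A_J$ gives

$$4|A_J(i\omega)|^2=\|\widehat M_J\|_F^2+2\det M_J(i\omega).\tag{13}$$

The entries of $M_J$ are polynomials in $\zeta^2$ with nonnegative coefficients, and $(M_J)_{21}(0)=0$. Comparing each entry with its value at $t$ gives

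$$\|\widehat M_J(\omega)\|\le2A_J(t)\qquad(0<|\omega|\le t).\tag{14}$$

**Lemma B.1.** *There is an absolute $\delta_0\in(0,1)$ such that, if $z\le\delta_0$ for all steps of $J$, then*

$$\int_{\rm low}\log|A_J(i\omega)|\,dW_t\le\mathcal D\log A_J(t)+C\sum z^{7/8}+\Gamma_J.$$

*Proof.* For $\operatorname{Re}\zeta>0$, let $\mathbb H_\zeta=\{m:\operatorname{Re}(m/\zeta)>0\}$. Call a matrix *admissible* if, up to nonzero factors, it maps the set of columns $(1,m)^\top$ with $m\in\mathbb H_\zeta$ into itself, and does the same for the rows $(m,1)$. Dampers are admissible. So are

$$\mathsf K(c)=\begin{pmatrix}1&0\\c&1\end{pmatrix}\ \text{ for }c\in\mathbb H_\zeta,\qquad\mathsf S(l)=\begin{pmatrix}1&l\\0&1\end{pmatrix}\ \text{ for }\operatorname{Re}(l\zeta)>0,$$

since they act by $m\mapsto m+c$ and $1/m\mapsto1/m+l$. In particular, $T^0=\mathsf K(s\zeta^2)\mathsf S(1)$ is admissible. With $a=1+s\zeta^2$, a step factors as

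$$T=\operatorname{diag}(a,1)\,T^0=\sqrt a\;\mathsf S(l)\mathsf K(c)\mathsf S(l),\qquad l=\frac{\sqrt a}{1+\sqrt a},\quad c=\frac{a-1}{\sqrt a}.$$

As functions of $\xi=\sqrt s\,\zeta$ near zero, both $\xi l$ and $c/\xi$ are analytic, are imaginary on the imaginary axis, and have positive derivative at zero. They therefore have positive real part on a small right half-disc. So for small $\delta_0$, each step of $J$ is admissible on $\Omega=\{\operatorname{Re}\zeta>0,\ |\zeta|<2t\}$.

Let $A^0$ be $A_J$ with every $T$ replaced by $T^0$. By admissibility, it has no zeros in the right half-plane. The identity (13) holds for it too, so $|A^0(i\omega)|^2\ge\prod\beta$. Lemma 3.1 now gives

$$\int_{\rm low}\log|A^0|\,dW_t\le\mathcal D\log A^0(t)+\Gamma_J.\tag{15}$$

Restore the factors $\operatorname{diag}(a,1)$ one at a time. Each multiplies the polynomial by $1+s\zeta^2\Pi(\zeta)$. Here $\Pi=m_2/(m_1+m_2)$, where $m_1,m_2\in\mathbb H_\zeta$ describe the column and the row arriving at that position. We have $\Pi(t)\in(0,1)$. Since $m_1/m_2\notin(-\infty,0]$, the function $\Pi(1-\Pi)$ omits $(-\infty,0]$ on $\Omega$.

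We use Kolmogorov's fractional power argument. The analytic function $F=(\Pi(1-\Pi))^{7/16}$ satisfies $|F|\le C\operatorname{Re}F$ and $F(t)\le1$. Hence $|\Pi|^{7/8}\le C(1+\operatorname{Re}F)$. Harnack's inequality and Cauchy's estimate give $|t\Pi'(t)|\le C$, so

$$|\mathcal D\log(1+s\zeta^2\Pi)(t)|\le Cz.$$

The positive harmonic function $\operatorname{Re}F$ dominates the harmonic average of its boundary values. The harmonic measure of $\Omega$ at $t$ has density at least $c/t$ on $[-it,it]$. Therefore

$$\int_{\rm low}\log|1-s\omega^2\Pi(i\omega)|\,dW_t\le Cz^{7/8}\int_{|\omega|\le t}|\Pi(i\omega)|^{7/8}dW_t\le Cz^{7/8}.$$

Adding these changes to (15) proves the lemma. ∎

**Lemma B.2.** *Every step has $o\le e+4$. If $|\rho|>\delta>0$ at one of its two adjacent sites, then $o\le C\delta^{-2}(e+\tau^2)$.*

*Proof.* Put $X=2\tau^2/(2u+\tau^2)$ and $Y=2\tau^2/(2v+\tau^2)$, so that $o=\operatorname{artanh}(X/2)+\operatorname{artanh}(Y/2)$. Since $D(u,v)\ge u+v+\tau^2$ and $\Delta\le4\tau^2$, we have

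$$\frac{X^3+Y^3}{24}+\frac{(X-Y)^2}{2(X+Y)}\le o-\frac{2XY}{X+Y}\le e+2\tau^2.\tag{16}$$

As $X,Y\le2$, the first claim follows.

For the second, put $\eta^2=(e+2\tau^2)/o$. It suffices to show that $|\rho|\le C\eta$ at both sites, and we may assume that $\eta$ is small. Then (16) gives $o\le X+Y$, and in turn $X,Y=O(\eta)$ and $X/Y=1+O(\eta)$. Thus $\tau^2/u$ and $\tau^2/v$ are $O(\eta)$, and $u/v=1+O(\eta)$. Moreover $2\tau^2\le\eta^2o\le\eta^2\tau^2/\min\{u,v\}$, so $u,v=O(\eta^2)$. It follows that $u,u^+,v,v^+$ agree up to factors $1+O(\eta)$. ∎

### Proof of Proposition 3.3

Put $\delta=(\mu/t^2)^{1/6}$, which is as small as we need when $K_0$ is large. The low band has $W_t$-measure at most $2\delta^3$. Call a step *long* if $z>\delta$, and *short* otherwise. Call a site *balanced* if $|\rho|\le\delta$. Let $n$ be the number of long steps.

**Cutting the product.** Deleting the long steps leaves at most $n+1$ runs of factors. In each run that has a balanced site, its ends included, cut at the first and the last such site. Call the piece between these cuts *quiet*. Call the remaining pieces of the whole product *active*, and discard empty pieces.

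There are at most $2n+3$ pieces. Quiet pieces contain only short steps. Every short step in an active piece has an unbalanced adjacent site.

At a cut, $1/3\le u/v\le3$ and $|u^2-v^2|\le16\delta$. At the two ends of the whole product, $|u^2-v^2|\le1$. A damper changes $u^2-v^2$ by at most $\beta^{-2}-1$. Thus on each piece

$$\Big|\sum\Delta\Big|\le32\delta+\Gamma_J+\iota_J,\tag{17}$$

where $\iota_J$ counts the ends of the whole product that belong to $J$.

**The bound for one piece.** Let $n_J$ count the long steps of $J$. We claim that

$$\int_{\rm low}\log\|\widehat M_J\|\,dW_t\le\mathcal D\log A_J(t)-\sum\varphi(z)+CR_J,\tag{18}$$

where

$$R_J=\sum_{\rm short}z^{7/8}+\delta\Big(1+n_J+\sum\log(1+z)\Big)+\Gamma_J+\iota_J.$$

On a quiet piece, the determinant is positive on the low band. So (13) gives $\|\widehat M_J\|\le2|A_J|$ there. Lemma B.1 and $|\varphi(z)|\le Cz$ prove (18).

On an active piece, use (14), (11) and Lemma B.2. Note that $\tau^2\le\log(1+z)$ and $-\frac12\log(1+\rho)\le b(\rho)+\frac12$. The left side of (18) is at most

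$$C\delta\Big(\sum e+b(\rho_0)+b(-\rho_1)\Big)+C\delta\Big(1+n_J+\sum\log(1+z)\Big).$$

The first bracket is nonnegative by Lemma A.1, and we may assume $C\delta\le1$. Now (12) and (17) prove (18).

**Summation.** For the whole product, $u_0=v_1=1$, so $|P_N(\omega^2)|\le\|\widehat M(\omega)\|$. The matrix $\widehat M$ is the product of the $\widehat M_J$, with a factor $E(u/v)$ of norm at most $\sqrt3$ at each cut. These factors contribute at most $C\delta^3(n+1)$ to the integral over the low band. By (12),

$$\sum_J\mathcal D\log A_J=\mathcal D\log A+\sum_{\rm cuts}\big(b(\rho)+b(-\rho)\big)\le\mathcal D\log A+C\delta^2(n+1).$$

Sum (18) over the pieces and subtract the result from Lemma A.3. With $z_k=s_kt^2$, we obtain

$$\mathcal I(t)\ge\sum_k\varphi(z_k)-C\sum_{\rm short}z_k^{7/8}-C\delta n-C\delta\sum_k\log(1+z_k)-C\Gamma_N.$$

For a short step, $z^{7/8}\le C\delta^{1/8}\psi(z)$. For a long step, $\delta\le C\delta^{1/4}\psi(z)$. For every step, $\log(1+z)\le C\psi(z)$. Since $\delta^{1/8}=(\mu/t^2)^{1/48}$, the proposition follows. ∎
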